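# Deterministic Refund Mechanisms Beyond Ordered Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers a menu of prices and refunds to one buyer, who learns her value only after receiving the item. For $m$ buyer types ordered by first-order stochastic dominance and $n$ possible values, Alaei et al. compute the optimal deterministic menu in time $O(mn^2)$. We speed up this computation and determine what happens without the order, for explicitly given finite distributions and with ties broken for the seller.

For ordered types we find the optimal menu in near-linear time. If the types split into a fixed number of ordered chains, there is an FPTAS, although a single type outside one chain already makes exact optimization NP-hard. For arbitrary types, the problem is NP-hard with three values, has an FPTAS with at most four, and is strongly NP-hard with five. For arbitrary types and any number of values we give an efficient PTAS, which also handles any prescribed bound on the menu size.

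**Keywords:** Return policies · Sequential screening · Deterministic mechanism design · Approximation schemes.

## 1 Introduction

Consider two shoppers looking at the same coat online. One already owns the brand and knows that the coat will be adequate. The other has never tried it, and may either love it or find it unwearable. The first cares little about the return policy, while the second would pay for a generous one. A menu of refunds is a natural way to separate them. Yet neither shopper's value distribution dominates the other's.

Alaei, Chawla, Huang, Makhdoumi and Malekian [1] studied the computation of optimal deterministic refund menus. Their main theorem is a dynamic program with running time $O(mn^2)$ for $m$ buyer types and $n$ values. A variant finds the best menu with at most $c$ options in time $O(mn^2c^2)$. Both require the types to be totally ordered by first-order stochastic dominance, which excludes our two shoppers.

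This paper asks **how much of that order is needed for efficient revenue maximization**. We use the discrete model of [1], with ties broken for the seller. The *width* $w$ of an instance is the least number of ordered chains that cover its types, so [1] treats $w=1$. Our results are as follows.

| Instances | Algorithm | Hardness |
|---|---|---|
| $w=1$ (includes $n\le2$) | exact, near-linear time (Theorem 1) | |
| width at most a fixed $w\ge2$ | FPTAS (Theorem 2) | NP-hard (Theorem 3) |
| at most 3 or at most 4 values | FPTAS (Theorem 4) | NP-hard (Theorem 5) |
| 5 or more values | efficient PTAS (Theorem 7) | strongly NP-hard (Theorem 6) |

The table concerns menus of unrestricted size. Theorems 1, 2 and 7 also allow a bound $c$ on the number of options. The hardness results hold for equally likely types.

*Ordered types.* Given the types in order, we find the optimal menu in time $O(mn)$, and the optimal menu of size at most $c$ in time $O(mnc)$. These are simple refinements of [1]. A different implementation finds the optimal unrestricted menu in time $O(N\log N)$, where $N$ is the sum of the support sizes. This matters when types have different supports, since $mn$ can then be quadratic in $N$.

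*Few chains or few values.* A refund menu is a concave price schedule for the probability of keeping the item. With few chains, we sweep along this schedule and check incentives for only two types per chain. With four values, the schedule has two nontrivial parts, which can be built together by merging two sorted lists. With five values, a type can compare two prices against a freely chosen threshold, and this is enough to encode vertex cover.

*Arbitrary types.* The general scheme obtains a $1-\varepsilon$ fraction of the optimal revenue in time
$$O(mn)+2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}\,m\Lambda^5,$$
where $\Lambda=\log_2(2mv_{\max}/\mathbb E[v])$ is at most linear in the input length. The main step shows that, within one scale of fees and between two given refunds, only $\mathrm{poly}(1/\varepsilon)$ refunds need to be considered.

*Menu size.* For ordered types, $n$ options suffice [1]. Without the order, optimal menus can need arbitrarily many options even with three values (Section 5.3). Our algorithms for unordered types therefore cannot rely on small optimal menus.

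### 1.1 Related literature

The model is the sequential screening model of Courty and Li [6]. The virtual welfare formula in Section 3 is due to [6] and [1]. Li and Shi [10] study when randomization helps the seller. Our benchmark throughout is the best deterministic menu.

The closest algorithmic work after [1] is that of Chawla, Rezvan, Teng and Tzamos [5] on pricing totally ordered items. They prove strong NP-hardness and give a PTAS whose exponent depends on $\varepsilon$. From them we take the idea of separating price scales and joining the scales by dynamic programming. Our five-value reduction, like theirs, uses some types to pin prices in place. Their results do not apply directly, because item prices need not be concave and their valuations are not restricted to a few marginal values.

Refund options are also two-part tariffs. Balcan, Prasad and Sandholm [3] optimize menus of such tariffs in time exponential in the menu length, and Balcan and Beyhaghi [2] discretize them for learning. Our Lemma 1 is a version of the standard argument that rounds prices and then discounts them, usually credited to Nisan; see [4,11]. Storing a dynamic programming table through its breakpoints, as in Section 3, is familiar from isotonic regression [13].

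Hardness is known in other two-stage models. Papadimitriou et al. [12] consider two items sold under ex post participation constraints. Iyer et al. [8] consider a service whose usage price can depend on the realized outcome.

## 2 Problem Formulation

*Buyer types and values.* The buyer has type $t\in[m]$ with probability $f_t>0$. Her type determines a distribution on $V=\{v_1<\dots<v_n\}$, with $v_1\ge0$. Distinct types may share a distribution. All data are rational, the seller has no costs, and $\mu:=\mathbb E[v]>0$. Running times count arithmetic operations and comparisons, on numbers of polynomial bit length. Put
$$D_t(R)=\Pr\nolimits_t[v\ge R],\qquad S_t(R)=\mathbb E_t[(v-R)^+].$$
For $R<R'\le\infty$,
$$S_t(R)-S_t(R')=\int_R^{R'}D_t(x)\,dx.\tag{1}$$

*Chains of buyer types.* Type $t'$ *dominates* $t$ if $D_{t'}\ge D_t$ everywhere. A *chain* is a set of pairwise comparable types. A partition into the least number $w$ of chains can be found in polynomial time by bipartite matching [7].

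### 2.1 Deterministic refund mechanisms

We write an option with price $p$ and refund $R\ge0$ as $o=(a,R)$, where $a=p-R$ is its nonrefundable *fee*. The buyer keeps the item when $v\ge R$. Her expected utility and net payment are
$$u_t(o)=S_t(R)-a,\qquad \pi_t(o)=a+RD_t(R).$$
The *null option* $(0,\infty)$ has utility and payment zero. It is always available and is not counted in the menu size. The buyer chooses an option of maximum utility, breaking ties for the seller.

Let $\mathrm{OPT}_c$ be the best expected revenue with at most $c\ge1$ options. Unused options can be deleted, so the unrestricted optimum is $\mathrm{OPT}=\mathrm{OPT}_m$.

If some fee is negative, raising all fees equally until the least is zero preserves the choices and increases revenue. Options with fee or refund above $v_n$ can then be dropped. We thus consider only nonnegative fees, and optimal menus may be taken to have entries in $[0,v_n]$.

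### 2.2 A tariff formulation

Let $W_t(q)$ be the expected value that type $t$ collects by keeping the item on the best $q$ fraction of outcomes. This function is concave and piecewise linear on $[0,1]$. Its slopes are her values, and the lengths of its pieces are their probabilities. Conversely, every nondecreasing concave piecewise linear function vanishing at $0$ describes a type. We have $S_t(R)=\max_q(W_t(q)-Rq)$, with largest maximizer $D_t(R)$.

A *plan* is an option $(a,R)$ together with a quantity $q$. It has cost $a+Rq$ and utility $W_t(q)-a-Rq$. The null option allows only $q=0$, at cost zero. The *tariff* $T(q)$ is the least cost of a plan with quantity $q$. It is nondecreasing and concave, with $T(0)=0$. Every piecewise linear function with these properties is the tariff of the menu formed by its linear pieces.

The buyer pays $T(q)$ for the largest $q$ maximizing $W_t(q)-T(q)$. This $q$ is an endpoint of a piece of $W_t$. Equivalently, she breaks ties toward the smallest refund. Her payment is upper semicontinuous in the menu entries, so $\mathrm{OPT}_c$ is attained.

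By (1), the utility advantage of a smaller refund over a larger one weakly increases along a chain. We call this *single crossing*. It implies that chosen refunds weakly decrease along a chain.

Deleting an option whose fee and refund are both at least those of another option does not change $T$. A menu is *reduced* if no such deletion of a non-null option is possible. Its fees then strictly increase as its refunds strictly decrease.

### 2.3 Rounding a menu

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put $\delta=\varepsilon^2$ and $\sigma=\varepsilon\delta\mu/(2m)$. To *round* a menu with entries in $[0,v_n]$, raise every fee and refund to the nearest number $\sigma(1+\delta)^i$ with integer $i\ge0$. Then multiply all entries by $1-\varepsilon$, and reduce the menu. The resulting entries lie in a geometric grid $\Gamma\subset(0,v_n]$ of ratio $1+\delta$, with
$$|\Gamma|=O\big(\varepsilon^{-2}(\Lambda+\log(1/\varepsilon))\big),\qquad \Lambda=\log_2(2mv_n/\mu).$$

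**Definition 1.** A menu *secures $x$ from type $t$ with slack $s$* if every plan whose utility is within $s$ of her best utility costs at least $x$.

We prove the following lemma in the appendix.

**Lemma 1.** *Let $P_t$ be the payment of type $t$ in an optimal menu with at most $c$ options, and let $M$ be the rounding of that menu. Call $t$ large if $P_t\ge\varepsilon\mu/m$.*

1. *The sum of $f_tP_t$ over types that are not large is at most $\varepsilon\,\mathrm{OPT}_c$.*
2. *If $t$ is large, every submenu of $M$ containing all options of $M$ with fee at most $P_t$ secures $(1-4\varepsilon)P_t$ from $t$ with slack $\delta P_t$.*

*In particular, $M$ has revenue at least $(1-5\varepsilon)\mathrm{OPT}_c$.*

The approximation theorems below hold for all $\varepsilon\in(0,1/2)$, after running the constructions with a suitable constant fraction of $\varepsilon$.

## 3 Optimal deterministic mechanism with ordered types

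In this section the types are given in order, with $D_1\le\dots\le D_m$.

### 3.1 Menu structure

Put $\bar F_t=\sum_{s>t}f_s$ and
$$\psi_t(R)=f_t\,\mathbb E_t[v\mathbf 1[v\ge R]]-\bar F_t\big(S_{t+1}(R)-S_t(R)\big).$$
The second term is zero for $t=m$, and $\psi_t(\infty)=0$. By (1), $S_{t+1}-S_t$ is nonincreasing. Hence
$$\psi_t(R)\le\psi_t(R')\quad\text{if $R<R'$ and type $t$ has no atom in }[R,R').\tag{2}$$
We recall the characterization of [6,1], with a proof in our notation.

**Lemma 2.** *$\mathrm{OPT}_c$ is the maximum of $\sum_t\psi_t(R_t)$ over sequences $R_1\ge\dots\ge R_m$ in $V\cup\{\infty\}$ with at most $c$ distinct finite entries.*

*Proof.* Let $R_t$ and $U_t$ be the chosen refunds and utilities in a menu. The refunds are nonincreasing, $U_1\ge0$, and $U_{t+1}-U_t\ge S_{t+1}(R_t)-S_t(R_t)$. Subtracting expected utility from expected welfare bounds the revenue by $\sum_t\psi_t(R_t)$. By (2), finite refunds can be rounded up into $V$.

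Conversely, given a sequence, start from $(a_0,R_0)=(0,\infty)$ and set
$$a_t=a_{t-1}+S_t(R_t)-S_t(R_{t-1}).\tag{3}$$
Type $t$ is indifferent between options $t-1$ and $t$. By single crossing, option $t$ is optimal for her. All the utility inequalities above are tight, and equal refunds receive equal fees. ∎

### 3.2 A dynamic program to compute the optimal deterministic mechanism

Without a size bound we can replace $\infty$ by $v_n$, because $\psi_t(v_n)\ge0$. Let $Y_t(j)$ be the best sum for types $1,\dots,t$ subject to $R_t\ge v_j$. With $Y_0=0$ and $Y_t(n+1)=-\infty$,
$$Y_t(j)=\max\{Y_t(j+1),\ Y_{t-1}(j)+\psi_t(v_j)\}.$$
Suffix sums give all the $\psi_t(v_j)$, so this takes time $O(mn)$.

With a size bound, put $v_{n+1}=\infty$. Let $X_t(j,i)$ be the best sum with $R_t=v_j$ and at most $i$ distinct finite refunds. The boundary values are $X_t(n+1,i)=0$, and $X_0(j,i)=X_t(j,0)=-\infty$ for $j\le n$. Otherwise
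$$X_t(j,i)=\psi_t(v_j)+\max\Big\{X_{t-1}(j,i),\ \max_{j'>j}X_{t-1}(j',i-1)\Big\}.$$
With suffix maxima this takes time $O(mnc)$.

Now suppose the distributions are lists of atoms, of total length $N$, and $V$ is the union of their supports. Call $j$ *live* after round $t$ if $j=n$ or $Y_t(j)>Y_t(j+1)$. Then $Y_t(j)$ equals $Y_t$ at the first live index that is at least $j$.

In round $t$, let $J$ consist of the previously live indices and the indices of the atoms of types $t$ and $t+1$. Put $y(j)=Y_{t-1}(j)+\psi_t(v_j)$. If $j\notin J$ and $j'$ is the next index in $J$, then $y(j)\le y(j')$ by (2). So the new live set is obtained from $J$ by repeatedly deleting an element whose $y$-value is at most that of its successor.

We store only the slopes between consecutive points $(v_j,Y_{t-1}(j))$ with $j$ live, in a balanced search tree supporting range addition and maximum queries. A round has three steps.

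1. Insert the new elements of $J$. Each has the same height as its successor, so the at most two affected slopes follow from the old ones.
2. Add $\psi_t$. The atoms of types $t$ and $t+1$ cut the line into intervals $(r,r']$ on which $\psi_t$ is affine. Each interval needs one range addition, and one correction of its first slope for the jump at $r$.
3. While some slope is nonnegative, delete its left endpoint. If that point has a predecessor, replace the two adjacent slopes by their length-weighted average.

There are $O(N)$ insertions and additions in total, and each deletion is charged to an insertion. Every operation takes time $O(\log N)$.

To recover the solution, undo the logged insertions and deletions. Take $R_m$ to be the least value live after round $m$, and $R_t$ to be the least value at least $R_{t+1}$ that is live after round $t$. Formula (3) gives the fees in time $O(N)$. We have proved the following.

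**Theorem 1.** *For ordered types given in order, an optimal deterministic refund mechanism can be computed in time $O(mn)$, or in time $O(N\log N)$ from lists of $N$ atoms in total. An optimal mechanism with at most $c$ options can be computed in time $O(mnc)$.*

## 4 Discrete setting with few chains of buyer types

### 4.1 Menu structure

Fix a partition of the types into $w$ chains, each listed in increasing order. An *assignment* consists of options $o_0,o_1,\dots,o_s$ with strictly decreasing refunds, where $o_0$ is null, and a map $\iota:[m]\to\{0,\dots,s\}$ that is nondecreasing along each chain. It is *feasible* if every type $t$ finds $o_{\iota(t)}$ optimal among these options. Its value is $\sum_tf_t\pi_t(o_{\iota(t)})$.

The choices from a reduced menu form a feasible assignment whose value is the revenue. Conversely, the menu of a feasible assignment earns at least its value.

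For an index $i$ and a chain, let $t^-$ be the highest type of the chain with $\iota\le i$, and $t^+$ the lowest with $\iota>i$. Conditions about a type that does not exist are omitted. The next lemma says that these boundary types certify the incentives of their whole chain.

**Lemma 3.** *An assignment is feasible if and only if, for every $i<s$ and every chain, $t^-$ weakly prefers her option to $o_{i+1}$ and $t^+$ weakly prefers her option to $o_i$.*

*Proof.* Necessity is clear. For sufficiency, we show by induction on $j-\iota(t)\ge0$ that $t$ weakly prefers her option to $o_j$. For $j>\iota(t)$, take $t^-$ in her chain at index $j-1$. Then $t^-$ dominates $t$, and $\iota(t)\le\iota(t^-)<j$. Type $t^-$ weakly prefers $o_{\iota(t^-)}$ to $o_j$, so by single crossing $t$ does too. By induction, $t$ weakly prefers her own option to $o_{\iota(t^-)}$. The case $j<\iota(t)$ is symmetric, using $t^+$ at index $j$. ∎

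### 4.2 A dynamic program to compute a near-optimal mechanism

We optimize exactly over assignments with options in $\Gamma^2$. A state records $i\le c$ and $o_i$. For each chain it also records the number of types with $\iota\le i$, and the options of $t^-$ and $t^+$.

A transition chooses $o_{i+1}$ with a smaller refund and checks the conditions of Lemma 3 at index $i$. For each chain, one of the following must hold:

- The count and both recorded options are unchanged.
- The count increases, and both the old option of $t^+$ and the new option of $t^-$ equal $o_{i+1}$.

The transition earns $f_t\pi_t(o_{i+1})$ for each newly counted type. In an initial state, $i=0$ and the counted types hold the null option. In a final state all types are counted.

Paths from initial to final states correspond exactly to feasible assignments. There are $(m|\Gamma|)^{O(w)}$ states, so a longest path computation and Lemma 1 give the following.

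**Theorem 2.** *For instances of width $w$ and any $c$, a menu with at most $c$ options and revenue at least $(1-\varepsilon)\mathrm{OPT}_c$ can be computed in time $\mathrm{poly}(m,n)+(m\Lambda/\varepsilon)^{O(w)}$.*

### 4.3 Hardness with one unordered type

The idea is to give the seller many optimal tariffs for one chain, and to let one more type ask for a particular total price.

**Theorem 3.** *Deciding whether $\mathrm{OPT}$ reaches a given number is NP-hard, even if the types are equally likely, all but one form a chain, and the remaining type knows her value in advance.*

*Proof.* We reduce from Subset Sum [9], with positive integers $s_1,\dots,s_k$ and target $Z$. Put $e_j=2(k-j+1)$ and $B=2k\max_js_j$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_k$ with lengths proportional to $B^j$.

There are $2k$ chain types, numbered here from the top. The function $W_i$ rises linearly over $I_j$ by
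$$d_{i,j}=\begin{cases}e_js_j&i<e_j,\\(e_j-1)s_j&i=e_j,\\0&i>e_j.\end{cases}$$
For fixed $i$, the nonzero increments lie in $[1,B]$ and come first, so $W_i$ is concave. The increments are nonincreasing in $i$, so these types form a chain. The extra type has the certain value $b=Z+\sum_j(e_j-1)s_j$.

Put $A=\sum_je_j(e_j-1)s_j$. We claim that the payments of all types can sum to at least $A+b$ exactly when some subset of the $s_j$ sums to $Z$.

Take any menu. The chain types buy quantities $q_1\ge\dots\ge q_{2k}$, which are interval endpoints, and pay $P_i=T(q_i)$. Put $q_{2k+1}=P_{2k+1}=0$. Let $\rho_j$ count the chain types whose quantity covers $I_j$. Since type $i$ could buy $q_{i+1}$,
$$P_i-P_{i+1}\le\sum_{j:\rho_j=i}d_{i,j}.$$
Multiplying by $i$ and summing gives $\sum_iP_i\le\sum_{j:\rho_j>0}\rho_jd_{\rho_j,j}\le A$. Equality requires all the displayed inequalities to be tight and $\rho_j\in\{e_j-1,e_j\}$ for every $j$. In that case $q_1=1$ and
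$$T(1)=\sum_j(e_j-1)s_j+\sum_{j:\rho_j=e_j-1}s_j.$$
The extra type pays at most $b$, with equality only if $T(1)=b$. So a total of $A+b$ yields a subset summing to $Z$.

Conversely, given such a subset, put $\rho_j=e_j-1$ on it and $\rho_j=e_j$ elsewhere. Let $T$ rise linearly by $d_{\rho_j,j}\in[1,B]$ over $I_j$. This is a concave tariff. Since $\rho_j$ decreases in $j$, type $i$ buys exactly the intervals with $i\le\rho_j$, and the chain pays $A$. Also $T(q)\ge bq$ with equality at $q=1$, so the extra type pays $b$. ∎

## 5 Discrete setting with few values

With at most two values, any two types are comparable, so Theorem 1 applies after sorting. We now allow arbitrary types on a few more values. Menu size is unrestricted in this section.

### 5.1 Menu structure

Refunds between the two highest values all induce the same return decisions. The next lemma shows that the seller needs only one of them.

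**Lemma 4.** *For $n\ge2$, some optimal menu has $(0,v_n)$ as its only non-null option with refund above $v_{n-1}$.*

*Proof.* Adding $(0,v_n)$ to an optimal menu loses no revenue, since it gives every type utility zero. Let $\alpha$ be the maximum of $T(q)-v_{n-1}q$ on $[0,1]$, and let $q^*$ be its least maximizer. Replace all other options with refund above $v_{n-1}$ by $(\alpha,v_{n-1})$. The new tariff satisfies $T'\ge T$ and $T'(q^*)=T(q^*)$.

By concavity, an option attaining $T(q)$ at $q>q^*$ has refund at most $v_{n-1}$. So $T'=T$ on $[q^*,1]$, and a type who bought a quantity there pays no less.

An option attaining $T(q)$ at $q<q^*$ has refund above $v_{n-1}$. A type who bought such a quantity therefore had $q=D_t(v_n)$. In the new menu she chooses a refund of at most $v_n$, so she buys at least $q$ and again pays no less. ∎

### 5.2 A dynamic program for four values

Let $n=4$, adding values of probability zero if necessary, and round the menu of Lemma 4. Rounding does not increase refunds that are at least $\sigma$, and it sends all smaller refunds to one number. So at most two options have refund above $v_3$.

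With a refund of at most $v_1$, every type keeps the item and pays $a+R$. Only a cheapest such option is needed. We can therefore enumerate the set $M_0\subseteq\Gamma^2$ of at most three options with refunds outside $(v_1,v_3]$.

Call an option *upper* if its refund lies in $(v_2,v_3]$, and *lower* if it lies in $(v_1,v_2]$. Add to the candidates $\Gamma^2$ one option of each kind with fee $2v_4$. Nobody buys these, so we may assume that both kinds occur. The *loss* $S_t(v_2)-u_t(a,R)$ equals
$$a+(R-v_2)D_t(v_3)\quad\text{(upper)},\qquad a-(v_2-R)D_t(v_2)\quad\text{(lower)}.\tag{4}$$

Form two lists of all the types. Sort the upper list by increasing $D_t(v_3)$, and label each type with her best upper option. Sort the lower list by decreasing $D_t(v_2)$, and label each type with her best lower option. Ties between options go to the smaller refund. By (4):

1. Losses are nondecreasing along each list.
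2. Refunds are nonincreasing along the upper list and nondecreasing along the lower list.
3. Neighbors in a list weakly prefer their own labels to each other's.

Conversely, conditions 2 and 3 imply that each label is best for its type among all labels of that list. Indeed, by (4) the comparison of two consecutive labels is monotone in the sorting key, so the local comparisons can be chained.

Merge the two lists in order of nondecreasing loss. The first occurrence of a type then carries an option $o$ that is best for her among all labels. Credit her with the payment she would make in $M_0\cup\{o\}$. This is at most her true payment. It equals her true payment when the labels are chosen as above and lower entries come first in ties.

We maximize the expected credit over all labelings satisfying 1–3 and all such merges. A state records how many entries of each list have been used, and the last label of each. This information suffices to check conditions 1–3 and the order of losses when an entry is appended. The two counts also show whether the entry is the first occurrence of its type. There are $O(m^2|\Gamma|^4)$ states for each $M_0$. Lemma 1 now gives the following.

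**Theorem 4.** *For arbitrary types on at most four values, a menu with revenue at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

### 5.3 Hardness with three values

In the next two reductions quantities range over an interval $[0,Q]$. Dividing quantities and payments by $Q$ recovers the original model and leaves values and refunds unchanged.

The first reduction rewards the seller for making $T$ linear on each of $k$ consecutive intervals, with two equally good heights at each midpoint. The final height then records a signed sum.

**Theorem 5.** *Deciding whether $\mathrm{OPT}$ reaches a given number is NP-hard, even for equally likely types on $V=\{0,1,2\}$.*

*Proof.* It is NP-hard to decide whether rationals $s_1,\dots,s_k\in[1,2]$ admit signs with $\sum_j\pm s_j=0$. Indeed, take a Partition instance [9] with total $Z$, and replace each number $z$ by the two numbers $1$ and $1+z/(2Z)$.

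We use quantities in $[0,10k]$ and values $\{0,v,2v\}$, where $v=20k(k+1)$. Dividing money by $v$ gives the stated values.

For $vy\le b\le2vy$, let $\langle y,b\rangle$ be the type whose function $W$ has slope $2v$, then slope $v$ until it reaches $W(y)=b$, and then slope $0$. Its height at the end of the first piece is $2(b-vy)$. As in Lemma 4, we may assume that the menu contains $(0,2v)$, so that $T(y)\le2vy$. This type pays at most $g_{y,b}(T(y))$, where
$$g_{y,b}(h)=\begin{cases}h&h\le b,\\ b-(2vy-b)&h>b.\end{cases}$$
Equality holds if all other refunds lie in $(0,v]$ and $T(y)<2vy$.

*Construction.* Put $y_i=8k+i$ for $0\le i\le2k$. Let $B_0=12kv$ and $B_j=B_{j-1}+40k(k+1-j)$, so that $B_k=13kv$. With $\beta_j=(B_{j-1}+B_j)/2$, define
$$\omega_j=\Big\lfloor\frac{2vy_{2j-1}-\beta_j}{s_j}\Big\rfloor-2,\qquad \ell_j=2vy_{2j-1}-(\omega_j+2)s_j.$$
Then $2<\omega_j\le8kv$ and $\beta_j\le\ell_j<\beta_j+2$. Given numbers $h_{2j-1}\in[\ell_j,\ell_j+s_j]$, consider the recursion
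$$h_0=B_0,\qquad h_{2j}=2h_{2j-1}-h_{2j-2}.\tag{5}$$
By induction $|h_{2j}-B_j|\le8j$. Thus every $h_i$ lies in $[11kv,14kv]\subset(vy_i,2vy_i)$. Let $B^*$ be the value of $h_{2k}$ when every $h_{2j-1}$ equals $\ell_j+s_j/2$.

The instance has two end types, $\langle y_0,B_0\rangle$ and $\langle y_{2k},B^*\rangle$, and $k$ groups. Group $j$ contains:

- one copy of $\langle y_i,2vy_i\rangle$ for each $i\in\{2j-2,2j\}$;
- one copy of $\langle y_{2j-1},\ell_j\rangle$;
- $\omega_j$ copies of $\langle y_{2j-1},\ell_j+s_j\rangle$.

The target for the sum of payments is $B_0+B^*+\sum_j(\omega_j+3)\ell_j$.

*From a menu to signs.* Put $h_i=T(y_i)$ and $y=y_{2j-1}$. Concavity gives $h_{2j-2}+h_{2j}\le2h_{2j-1}$. So group $j$ pays at most $F_j(h_{2j-1})$, where
$$F_j(h)=2h+g_{y,\ell_j}(h)+\omega_j\,g_{y,\ell_j+s_j}(h).$$
This function strictly increases on each of $[0,\ell_j]$, $(\ell_j,\ell_j+s_j]$ and $(\ell_j+s_j,2vy]$. Moreover,
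$$F_j(\ell_j)=F_j(\ell_j+s_j)=(\omega_j+3)\ell_j,$$
$$F_j(2vy)-F_j(\ell_j+s_j)=(2-\omega_j)(2vy-\ell_j-s_j)<0.$$
Reaching the target therefore forces $h_{2j-1}\in\{\ell_j,\ell_j+s_j\}$, the recursion (5), and $h_{2k}=B^*$. Write $h_{2j-1}=\ell_j+(1+\chi_j)s_j/2$ with $\chi_j=\pm1$. Then (5) gives $h_{2k}-B^*=\sum_j(-1)^{k-j}\chi_js_j$, so this signed sum vanishes.

*From signs to a menu.* Choose the $\chi_j$ so that this sum vanishes, and define the $h_i$ accordingly. The line through $(y_{2j-2},h_{2j-2})$ and $(y_{2j},h_{2j})$ has slope within $8k$ of $20k(k+1-j)$. These slopes strictly decrease and lie in $(0,v)$. The intercepts are positive because $h_i>vy_i$. Together with $(0,2v)$, these lines form a menu with $T(y_i)=h_i$, and all the bounds above are tight. ∎

On yes-instances, every optimal tariff has these $k$ distinct slopes. So the size of optimal menus is not bounded by any function of $n$.

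### 5.4 Strong hardness with five values

The next reduction pins the tariff near a strictly concave curve, where small perturbations at different points can be chosen independently.

**Theorem 6.** *Computing $\mathrm{OPT}$ is strongly NP-hard, even for equally likely types on $V=\{0,1,2,3,4\}$. This case has no FPTAS unless $\mathrm P=\mathrm{NP}$.*

*Proof.* We reduce from Vertex Cover [9]. Take a graph with vertices $i\in[k_1]$, edges $e\in[k_2]$ and minimum cover size $\tau$. Put $k=k_1+k_2$, $\eta=1/(100k^2)$, $\xi=\eta^2$ and $\rho=k\eta$. Quantities range over $[0,2]$. Mark the points $x_i=1-i\eta$ and $z_e=2-e\eta$. For $0\le s\le\rho$ define
$$T_0(1-s)=3-\tfrac52s-s^2,\qquad T_0(2-s)=4-\tfrac12s-s^2.$$

*Construction.* We use three kinds of types. Each function $W$ is flat after the last point listed.

- $\mathsf A(i,\theta)$, for $\theta\in\{0,1\}$, has slope $4$ for a length $\omega$, then slope $3$ up to $x_i$. It satisfies $W(x_i)=T_0(x_i)+\theta\xi$.
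- $\mathsf B(e)$ has slope $3$ for a length $\omega$, then slope $2$ up to $z_e$. It satisfies $W(z_e)=T_0(z_e)+\xi$.
- $\mathsf C(e,i,\theta)$, for $\theta\in\{0,-1\}$, has slope $4$ up to $x_i$, slope $2$ for a length $\omega$, then slope $1$ up to $z_e$. It satisfies $W(z_e)-W(x_i)=T_0(z_e)-T_0(x_i)+\theta\xi$.

With $s=i\eta$ and $s'=e\eta$, these conditions give, respectively,
$$\omega=\tfrac s2-s^2+\theta\xi,\qquad \omega=\tfrac{3s'}2-s'^2+\xi,\qquad \omega=\tfrac{s'}2-s'^2+\tfrac{3s}2+s^2+\theta\xi.$$
These lengths lie in $[0,\rho]$, $[0,2\rho]$ and $[0,3\rho]$, so the types exist.

For each vertex, take $2/\xi$ copies of $\mathsf A(i,1)$ and one of $\mathsf A(i,0)$. For each edge $e=\{i,j\}$ with $i<j$, take $1/\xi$ copies of $\mathsf B(e)$, one of $\mathsf C(e,i,0)$ and one of $\mathsf C(e,j,-1)$. There are polynomially many types, and all value probabilities are multiples of $\xi/4$.

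*Upper bound.* For a tariff $T$, write $T(x_i)=T_0(x_i)+\xi X_i$ and $T(z_e)=T_0(z_e)+\xi Z_e$. The three kinds of types *pass* if $X_i\le\theta$, $Z_e\le1$ and $Z_e-X_i\le\theta$, respectively.

No type pays more than the tariff at her last listed point. A type that fails stops at an earlier breakpoint. She then pays at most $6\rho$ if she is of kind $\mathsf A$ or $\mathsf B$, and at most $T(x_i)+6\rho$ if she is of kind $\mathsf C$. Put
$$K_0=\frac1\xi\Big(2\sum_iT_0(x_i)+\sum_eT_0(z_e)\Big)+6k_2.$$

The total values $W(2)$ of all types sum to at most $K_0+7k$. If some $X_i$ or $Z_e$ exceeds $1$, at least $1/\xi$ types each pay at least $2$ less than their total value. The payments then sum to less than $K_0$.

Otherwise $T(x_i)\le3$ and $T(z_e)\le4$ at all marked points. The payments then sum to at most $K_0+\Phi+12k\rho$, where
$$\Phi=\sum_i\big(2X_i+3\cdot\mathbf 1[X_i\le0]\big)+\sum_{e=\{i<j\}}\big(Z_e+\mathbf 1[Z_e\le X_i]+\mathbf 1[Z_e\le X_j-1]\big).$$
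Let $U=\{i:X_i>0\}$. A vertex term is at most $3$, and at most $2$ if $i\in U$. For an edge, consider the cases $Z_e>0$, $-1<Z_e\le0$ and $Z_e\le-1$. In each, its term is at most $2$, and at most $1$ if neither endpoint is in $U$. The size of $U$ plus the number of uncovered edges is at least $\tau$. Hence $\Phi\le3k_1+2k_2-\tau$.

*Lower bound.* Let $U$ be a minimum cover. Set $X_i=\mathbf 1[i\in U]$, and set $Z_e=X_i$ for $e=\{i<j\}$. Then $\Phi=3k_1+2k_2-\tau$.

Offer the tangent to $T_0$ at each marked point, raised by $\xi X_i$ or $\xi Z_e$. Within one cluster of points, a tangent exceeds $T_0$ at any other marked point by at least $\eta^2=\xi$. The tangents from the $z$-cluster exceed $3.4$ on $[1-\rho,1+3\rho]$, where those from the $x$-cluster are below $3.2$. The latter exceed $5$ at every $z_e$. So $T$ takes the intended values, and has slope greater than $2$ on $[1-\rho,1+3\rho]$.

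All fees exceed $0.4>6\rho$. Thus a passing type of kind $\mathsf A$ or $\mathsf B$ pays the tariff at her last point. A type of kind $\mathsf C$ prefers $x_i$ to both $0$ and $x_i+\omega$. She pays at least $T(x_i)\ge3-3\rho$, and pays $T(z_e)\ge4-\rho$ if she passes. The payments sum to at least $K_0+\Phi-6k\rho$.

The optimal sum of payments is therefore within $12k\rho=0.12$ of $K_0+3k_1+2k_2-\tau$, which determines $\tau$. This sum is polynomially bounded, so an FPTAS would determine $\tau$ as well. ∎

## 6 Discrete setting with arbitrary buyer types

We now restrict neither the types nor the number of values. Put
$$\kappa=\frac3\delta,\quad K=\frac\kappa\varepsilon,\quad\gamma=\frac{\varepsilon\delta}2,\quad \ell=\lceil\log_{1+\delta}K\rceil,\quad J=\Big\lceil\frac{12K^2\ell}{\varepsilon\delta\gamma^2}\Big\rceil.$$
For $R'<R$ in $\Gamma$ we have $R-R'\ge\delta R/2$. So (1) gives
$$RD_t(R)\le\tfrac2\delta\big(S_t(R')-S_t(R)\big).\tag{6}$$

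### 6.1 Menu structure

Split a reduced menu with entries in $\Gamma$ into *blocks* $B_1,\dots,B_s$ as follows. Let $L_i$ be the least fee not yet used, and let $B_i$ contain the options with fees in $[L_i,KL_i)$. Thus $|B_i|\le\ell$ and $L_{i+1}\ge KL_i$. Let $r_i$ be the least refund in $B_i$, and put $r_0=\infty$. For $i>s$, put $B_i=\emptyset$ and $L_i=\infty$.

Given $L,r\in\Gamma$ and $r'\in\Gamma\cup\{\infty\}$ with $r<r'$, define
$$A=\{t:S_t(r)-S_t(r')\ge\gamma L\},\qquad h_t(R)=\min\{S_t(r)-S_t(R),\,3KL\}.$$
Write $f(A)=\sum_{t\in A}f_t$. On $\Gamma\cap[r,r')$, the function $H=\sum_{t\in A}f_th_t$ is nondecreasing, with values in $[0,3KLf(A)]$.

Cut this range into $J$ equal intervals. For each interval that $H$ meets, select the least refund mapped into it. Call the selected set $\Gamma(L,r,r')$; if $A$ is empty, take $\{r\}$. This set contains $r$ and has at most $J$ elements. Rounding a refund down into it lowers $H$ by at most $3KLf(A)/J$.

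A menu is *sparse* if the refunds of every block $B_i$ lie in $\Gamma(L_i,r_i,r_{i-1})$. The next lemma shows that making a menu sparse affects few buyers. We bound their payments using the revenue of a second menu that has one option per block.

**Lemma 5.** *Let $P_t$ be as in Lemma 1. There are a sparse menu with at most $c$ options and a set $G$ of large types with $\sum_{t\in G}f_tP_t\ge(1-2\varepsilon)\mathrm{OPT}_c$, such that the following holds. For $t\in G$, every prefix $B_1\cup\dots\cup B_j$ with $L_{j+1}>P_t$ secures $(1-5\varepsilon)P_t$ from $t$ with slack $\delta P_t/2$.*

*Proof.* Start with the menu $M$ of Lemma 1. Round each refund $R$ of block $i$ down to $\hat R\in\Gamma(L_i,r_i,r_{i-1})$, and reduce the menu. The numbers $L_i$ and $r_i$ are unchanged, so the result is sparse. Let $A_i$ be the set $A$ for block $i$.

Consider the auxiliary menu $\{(\gamma L_i,r_i)\}_i$, which has at most $c$ options. A type in $A_i$ weakly prefers option $i$ to all earlier ones, including the null option. She therefore pays at least $\gamma L_i$. Since the $L_i$ at least double,
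$$\sum_iL_if(A_i)\le\tfrac2\gamma\mathrm{OPT}_c.\tag{7}$$

Say that $t$ is *hurt* in block $i$ if $P_t<2KL_i/\delta$ and $h_t(R)-h_t(\hat R)>\gamma L_i$ for some refund $R$ of that block. Such a type belongs to $A_i$. By Markov's inequality and a union bound, the types hurt in block $i$ have probability at most $3K\ell f(A_i)/(\gamma J)$. By (7), the sum of $f_tP_t$ over all hurt types is at most
$$\frac{6K^2\ell}{\delta\gamma J}\sum_iL_if(A_i)\le\varepsilon\,\mathrm{OPT}_c.$$
Let $G$ consist of the large types that are never hurt.

Fix $t\in G$, write $P=P_t$, and fix a prefix with $L_{j+1}>P$. By Lemma 1, the old prefix secures $(1-4\varepsilon)P$ with slack $\delta P$. Her best utility in the new prefix is at least that in the old one.

Take a plan $(\hat o,q)$ within $\delta P/2$ of her best utility in the new prefix. It suffices to find a plan in the old prefix with utility at most $\delta P/2$ lower and cost at most $\varepsilon P$ higher. This is immediate if $\hat o$ is unchanged.

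Otherwise $\hat o=(a,\hat R)$ comes from an option $(a,R)$ in some block $i$, with $\hat R<R$. If $a\ge P$, the plan already costs enough, so assume $L_i\le a<P$. Let $o'=(a',r_i)$ be the last option of the old block.

If $KL_i\le\delta P/2$, use the plan $(o',q)$. It has the same quantity and costs at most $KL_i$ more.

If $KL_i>\delta P/2$, then $u_t(\hat o)\ge u_t(o')-\delta P/2$ implies $S_t(r_i)-S_t(\hat R)\le2KL_i$. Since $t$ is not hurt, $h_t(R)\le2KL_i+\gamma L_i<3KL_i$. The truncation in $h_t$ is thus inactive, and
$$S_t(\hat R)-S_t(R)\le\gamma L_i\le\gamma P.$$
Use the option $(a,R)$ with quantity $D_t(R)$. Its utility is lower by at most $\gamma P\le\delta P/2$. By (6), its cost is at most $a+\varepsilon P$. ∎

### 6.2 A dynamic program to compute a near-optimal mechanism

We bound revenue from below by a sum of terms, each involving two adjacent blocks. Partition $[0,\infty)$ into $I_1=[0,\kappa L_2)$ and $I_i=[\kappa L_i,\kappa L_{i+1})$ for $2\le i\le s$.

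Let $o$ be the best option of type $t$ in $B_i\cup B_{i+1}$, with ties going to the smaller refund. Writing $|\cdot|$ for length, define
$$\mathrm{score}_i(t)=\begin{cases}\big|I_i\cap[0,\pi_t(o)]\big|&\text{if }u_t(o)\ge S_t(r_{i-1}),\\0&\text{otherwise.}\end{cases}$$

**Lemma 6.** *In every sparse menu, type $t$ pays at least $\sum_i\mathrm{score}_i(t)$. In the menu of Lemma 5, this sum is at least $(1-6\varepsilon)P_t$ for every $t\in G$.*

*Proof.* Options before $B_i$, including the null option, have utility at most $S_t(r_{i-1})$. So if the test in the score passes, the buyer chooses either $o$ or an option after $B_{i+1}$. In the second case she pays at least $L_{i+2}\ge\kappa L_{i+1}$. In both cases $\mathrm{score}_i(t)$ is at most the length of the part of $I_i$ below her payment. Summing over $i$ proves the first claim.

For the second claim, put $P=P_t$ and $x=(1-5\varepsilon)P$. Take any $i$ such that $I_i$ meets $[\varepsilon P,x]$. Then $\kappa L_{i+1}>\varepsilon P$, so $L_{i+2}>P$. The prefix ending with $B_{i+1}$ therefore secures $x$ with slack $\delta P/2$.

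We claim that the test passes. For $i=1$, this holds because the null option is not optimal in this prefix. For $i>1$ we have $\kappa L_i\le x$. Suppose that $u_t(o)<S_t(r_{i-1})$. Then the last option $o'$ of $B_{i-1}$ is within $L_i\le\delta P/3$ of her best utility in the prefix. The first option $(L_i,R')$ of $B_i$ satisfies $S_t(R')-L_i<S_t(r_{i-1})$. By (6),
$$\pi_t(o')<L_i+2L_i/\delta\le\kappa L_i\le x,$$
which contradicts that the prefix secures $x$.

Thus $o$ is optimal in the prefix, and $\pi_t(o)\ge x$. The scores therefore cover the whole interval $[\varepsilon P,x]$. ∎

We maximize the expected score over sparse menus by a longest path computation. A state consists of a block $B_i$, the preceding refund $r_{i-1}$, and the number of options used so far. Initial states have $r_{i-1}=\infty$. A transition either ends the menu or appends a sparse block with $L_{i+1}\ge KL_i$ and refunds below $r_i$. It earns $\sum_tf_t\,\mathrm{score}_i(t)$. By Lemmas 5 and 6, the best path with at most $c$ options gives revenue at least $(1-8\varepsilon)\mathrm{OPT}_c$.

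Once $L_i$, $r_i$ and $r_{i-1}$ are fixed, each of the $\ell$ possible fees is either unused or paired with one of at most $J$ refunds. Ignoring the counter, there are therefore $O(|\Gamma|^5(J+1)^{2\ell})$ transitions.

Tabulating $S_t$ and $D_t$ on $\Gamma$ takes time $O(m(n+|\Gamma|))$, and computing all the sets $\Gamma(L,r,r')$ takes time $O(m|\Gamma|^4+J|\Gamma|^3)$. Each transition weight then takes time $O(m\ell)$ and is shared by the at most $m$ values of the counter. Finally, $\ell=O(\varepsilon^{-2}\log(1/\varepsilon))$ and $J=\mathrm{poly}(1/\varepsilon)$. This proves our last theorem.

**Theorem 7.** *For arbitrary buyer types in the discrete model and any $c$, a menu with at most $c$ options and revenue at least $(1-\varepsilon)\mathrm{OPT}_c$ can be computed in time*
$$O(mn)+2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}\,m\Lambda^5.$$

By Theorem 6, the dependence on $1/\varepsilon$ cannot be made polynomial unless $\mathrm P=\mathrm{NP}$.

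## A Proofs for Section 2

*Proof of Lemma 1.* The single option $(\mathbb E_t[v],0)$ earns at least $f_t\mathbb E_t[v]$. Choosing the best $t$ gives $\mathrm{OPT}_c\ge\mu/m$, which proves part 1.

For part 2, fix a large type with payment $P$ and utility $U$ in the optimal menu. Then $2\sigma\le\delta P$. Since quantities are at most $1$, rounding changes the cost $C$ of a plan to a cost $C'$ with
$$(1-\varepsilon)C\le C'\le(1-\varepsilon)\big((1+\delta)C+2\sigma\big).$$

Her original plan now costs at most $P-\varepsilon P+2\delta P\le P$. So its option has fee at most $P$ and gives utility at least $U+\varepsilon P-2\delta P$. If reduction deletes this option, a remaining option has both properties. Every submenu in the statement contains such an option.

On the other hand, a plan of original cost $C$ now has utility at most $U+\varepsilon C$. If it is within $\delta P$ of her best utility in the submenu, then $\varepsilon C\ge\varepsilon P-3\delta P$. Thus $C\ge(1-3\varepsilon)P$ and $C'\ge(1-4\varepsilon)P$.

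Applying part 2 to $M$ itself and using part 1 gives revenue at least $(1-4\varepsilon)(1-\varepsilon)\mathrm{OPT}_c\ge(1-5\varepsilon)\mathrm{OPT}_c$. ∎
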